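# The Exact Approximation Threshold for Robust Low Rank Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a matrix $A$ and a loss $g:\mathbb R\to\mathbb R_{\ge0}$, entrywise low rank approximation asks for a rank-$k$ matrix $B$ minimizing $\sum_{i,j}g(A_{ij}-B_{ij})$. Song, Woodruff and Zhong asked which losses admit an efficient $\alpha$-approximation, for a given $\alpha>1$, when $B$ may have rank $\mathrm{poly}(k\log n)$. They obtained a $\mathrm{poly}(k)$ factor for approximately monotone losses with an approximate triangle inequality and an efficient regression algorithm.

Assuming the hardness of sparse learning parity with noise, we determine the optimal factor for every continuous loss with these two structural properties that grows as $O(|x|^p)$ for some $p<2$. It is
$$\kappa(g)=\sup_{x\neq0}\ g(x)/g^{**}(x),$$
where $g^{**}$ is the convex envelope of $g$. Above this threshold, rank $\mathrm{poly}(k\log n)$ suffices in polynomial time. Below it, no polynomial time algorithm succeeds even with rank $n^{1-\delta}$ when $k=n^\delta$. In particular, an approximation scheme exists exactly for the convex losses, and a constant factor is possible exactly for the losses of at least linear growth. For $\min(x^2,|x|)$, a common substitute for the Huber loss, the threshold is $4/3$.

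## 1 Introduction

The singular value decomposition gives the best low rank approximation in the Frobenius norm, but a few corrupted entries can change its answer completely. Robust statistics therefore replaces the square by a loss $g$ that grows more slowly, such as the Huber, Cauchy or Tukey function. This leads to the problem
$$\mathrm{OPT}_g=\inf_{\mathrm{rank}(B)\le k}\|A-B\|_g,\qquad \|C\|_g=\sum_{i,j}g(C_{ij}).$$

Song, Woodruff and Zhong [SWZ19] began the classification of these problems. They identified two properties of $g$ under which $O(k\log n)$ columns of $A$ span a $\mathrm{poly}(k)$-approximation, and showed by examples that neither property can be dropped. Their motivating question concerns all algorithms and all factors. Its bicriteria form is as follows.

**Question 1.1** ([SWZ19]). *Fix $\alpha>1$. For which $g$ can one find, in polynomial time, a matrix $B$ of rank $\mathrm{poly}(k\log n)$ with $\|A-B\|_g\le\alpha\cdot\mathrm{OPT}_g$?*

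Column subsets cannot settle this question, since they already lose a factor $k^{\Omega(1)}$ for the $\ell_1$ loss [SWZ17]. Hardness results for output rank exactly $k$ do not settle it either.

**Notation.** Inputs are rational $n\times n$ matrices with $n\ge2$; rectangular ones can be padded with zeros. $R_{IJ}$ is the submatrix of $R$ with rows $I$ and columns $J$. For a random variable, $\|X\|_{L_p}=(\mathbf E|X|^p)^{1/p}$. The cube $\{\pm1\}^K$ carries the uniform measure, functions on it are identified with multilinear polynomials, and $\chi(z)=z_1\cdots z_K$. Hidden constants may depend on $g$.

### 1.1 Our Results

#### 1.1.1 The Threshold

We use two properties of a loss and one parameter.

**Admissibility.** A loss $g$ is *admissible* if it is continuous, $g(0)=0$, $g\not\equiv0$, and it has the two structural properties of [SWZ19]. That is, for some constants $\mathrm{ati}_g$ and $\mathrm{mon}_g$,
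$$g(x+y)\le \mathrm{ati}_g\,(g(x)+g(y))\ \text{ for all }x,y,\qquad g(x)\le\mathrm{mon}_g\, g(y)\ \text{ if }|x|\le|y|.$$
Iterating shows that $g(x)>0$ for $x\ne0$, and that for $t\ge2$,
$$g\Big(\sum_{i=1}^t x_i\Big)\le t^{O(1)}\sum_{i=1}^tg(x_i),\qquad g(x)\le t^{O(1)}g(y)\ \text{ if }|x|\le t|y|. \tag{1}$$

**Subquadratic growth.** A loss is *subquadratic* if $g(x)=O(1+|x|^p)$ for some $p<2$.

**Convexity gap.** The largest convex function below $g$ is
$$g^{**}(x)=\inf\{\lambda g(u)+(1-\lambda)g(v):\ \lambda u+(1-\lambda)v=x,\ 0\le\lambda\le1\}.$$
The *convexity gap* is $\kappa(g)=\sup_{x\ne0}g(x)/g^{**}(x)\in[1,\infty]$.

**Table 1:** Admissible subquadratic losses and their gaps (see Appendix C).

| Loss | $\kappa(g)$ |
|---|---|
| Huber, Fair, $\ell_1$–$\ell_2$, quantile, $\lvert x\rvert^p$ with $1\le p<2$ | $1$ |
| $\min(x^2,\lvert x\rvert)$, the function $H$ of [SWZ19] | $4/3$ |
| $x^2$ on $[-1,1]$ and $1+\lambda(\lvert x\rvert-1)$ outside, $0<\lambda\le2$ | $4/(4\lambda-\lambda^2)$ |
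| Tukey, Geman–McClure, Cauchy, $\lvert x\rvert^p$ with $0<p<1$, $\lvert x\rvert/\log(e+\lvert x\rvert)$ | $\infty$ |

**Sufficient condition.** In algorithmic statements we assume that $g^{**}(x)$ can be computed to within $2^{-t}$ in time polynomial in $t$ and the bit length of $x$.

**Theorem 1.2.** *Let $g$ be admissible with $\kappa(g)<\infty$. Given $A$, $k\ge1$ and $\epsilon\in(0,1)$, a randomized algorithm running in time polynomial in the input size and $1/\epsilon$ outputs $B$ of rank $(k\log n/\epsilon+2)^{O(1)}$ such that, with probability at least $0.9$,*
$$\|A-B\|_g\le(1+\epsilon)\,\kappa(g)\,\mathrm{OPT}_g.$$

**Necessary condition.** The lower bound rests on sparse learning parity with noise (LPN), also called noisy $K$-XOR. An instance consists of a list $G$ of $M$ independent uniform $K$-subsets $e_t\subseteq[N]$ and labels $b_t\in\{\pm1\}$.

- In the *null* case, the labels are independent and uniform.
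- In the *planted* case, $b_t=\xi_t\prod_{v\in e_t}s_v$. Here $s\in\{\pm1\}^N$ is uniform, and the signs $\xi_t$ are independently $-1$ with probability $\eta$.

**Assumption 1.3** (Sparse LPN). *For every $\eta\in(0,1/2)$ there is $c>0$ such that the following holds for infinitely many constants $K$. With $M=\lfloor N^{cK}\rfloor$, no randomized polynomial time algorithm distinguishes the two cases with advantage $\Omega(1)$ as $N\to\infty$.*

Assumptions of this kind go back to [Fei02, Ale03]; see [BBTV24] for an account. This one is commonly conjectured for every $c<1/2$, where it is supported by sum-of-squares lower bounds [KMOW17]. Our main result is that it makes Theorem 1.2 optimal.

**Theorem 1.4.** *Suppose Assumption 1.3 holds. Let $g$ be admissible and subquadratic, let $1\le\alpha<\kappa(g)$, and let $\delta\in(0,1/2)$. No randomized polynomial time algorithm, given $A$ and $k=\lfloor n^\delta\rfloor$, outputs with probability at least $2/3$ a matrix $B$ with*
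$$\mathrm{rank}(B)\le n^{1-\delta}\qquad\text{and}\qquad\|A-B\|_g\le\alpha\cdot\mathrm{OPT}_g.$$
*This holds even if the entries of $A$ take only two fixed values.*

Taking $\delta$ small excludes every rank bound of the form $\mathrm{poly}(k\log n)$.

#### 1.1.2 Zero-One Laws

Following [WY23], $g$ has *at least linear growth* if $g(y)/|y|\ge\Omega(g(x)/|x|)$ for all $0<|x|\le|y|$.

**Corollary 1.5.** *Suppose Assumption 1.3 holds and $g$ is admissible and subquadratic. In polynomial time and with rank $\mathrm{poly}(k\log n)$:*

1. *every factor $\alpha>1$ is achievable if and only if $g$ is convex;*
2. *some constant factor is achievable if and only if $g$ has at least linear growth.*

We do not decide the boundary case $\alpha=\kappa(g)$. The lower bound also does not cover discontinuous losses, or nonconvex losses that fail to be subquadratic. Since $|x|^p$ is convex for $p\ge2$, the two theorems do determine the threshold of every loss in Table 1 of [SWZ19].

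### 1.2 Overview of our Approach and Related Work

**Earlier bounds.** The algorithm of [SWZ19] builds on [CGK+17]. Woodruff and Yasuda [WY23] improved its factor by about $\sqrt k$ for losses of at least linear growth, and obtained $O(k)$ for the Huber loss. They also gave a bicriteria $(1+\epsilon)$-approximation for $\ell_p$ with $2<p<\infty$.

Approximation schemes with running time exponential in $\mathrm{poly}(k)$ or worse are known for various $\ell_p$ losses [BBB+19, MW21, CFG+24, ABH26]. For output rank exactly $k$, constant factors are hard for $\ell_0$ [CFG+24], and for $\ell_p$ with $1<p<2$ under the Small Set Expansion Hypothesis [BBB+19]. None of these works gives a threshold for general losses.

**The algorithm.** It is enough to approximate the convex loss $h=g^{**}$ within $1+\epsilon$. As in [MW21, WY23], we subtract a coarse solution and then seek a small additive error on the residual.

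We cut the residual into blocks whose rows have similar costs, and likewise their columns. We apply the sampling argument of [CGK+17, SWZ19] to the rows and columns of a block together. It shows that almost all of the optimal correction has a factorization with short vectors. Optimizing over such factorizations is a convex problem, and a random projection then reduces the rank. This last step is standard in the study of approximate rank [LS09].

**The lower bound.** Let $Y$ be a sparse random $0/1$ matrix and $A=xY$. Every low rank approximation pays about $g(x)$ for each $1$ in $Y$.

Now choose a mean-zero variable $Z$ with $\mathbf E\,g(x-Z)\approx g^{**}(x)$. We construct a *pseudorandom* $Y$ together with a low rank matrix whose entries are nearly $0$ where $Y_{ij}=0$, and are distributed nearly as $Z$ where $Y_{ij}=1$. This matrix pays only about $g^{**}(x)$ for each $1$. An algorithm beating the ratio $g(x)/g^{**}(x)$ would distinguish $Y$ from random.

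This use of random constraints follows the approach to improper learning in [DLS14, Dan16]. Daniely [Dan16] uses a low degree polynomial that equals parity on most inputs, as do Alman and Williams [AW17] for matrix rigidity. Such polynomials are very large on the remaining inputs, which an unbounded loss can penalize. Indeed, parity has no nontrivial $L_1$ approximation of lower degree.

We instead write parity as a product $f\cdot(\chi f)$ of two Boolean functions that *both* have $L_p$ approximations of degree $\delta K$. Their average is zero when $\chi=-1$ and an unbiased sign when $\chi=1$. Independent copies of it generate the required $Z$.

For $p=2$ such a factorization is impossible by orthogonality. For $p<2$ it is closely tied to the failure of the heat smoothing conjecture of Mendel and Naor [MN14, EI20], which was disproved in this range in [HS26]. We claim no credit for that phenomenon. We need a particular Boolean form of it, and prove that form from scratch, using an amplification in the style of [Val84].

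## 2 Algorithm for Losses with a Finite Convexity Gap

Let $h=g^{**}$. Since $g/\kappa(g)\le h\le g$, the loss $h$ is admissible. By convexity it is strictly increasing on $[0,\infty)$ and tends to infinity in both directions, so $\mathrm{OPT}_h$ is attained. We start from the following special case of [SWZ19, Theorem 1.2], combined with (1).

**Theorem 2.1** ([SWZ19]). *Let $h$ be admissible. Suppose that $h$-regression can be solved, and its cost estimated, within a constant factor in polynomial time. Then in polynomial time and with probability $0.99$ one can find $O(k\log n)$ columns of $A$ that span a matrix at $h$-cost at most $(2k)^{O(1)}\mathrm{OPT}_h$ from $A$.*

One more regression gives a matrix $B_0$ of rank $O(k\log n)$ with $\|A-B_0\|_h\le\Lambda\,\mathrm{OPT}_h$, where $1\le\Lambda=(2k)^{O(1)}$.

Let $\mathcal K(\Gamma)$ be the set of matrices $D_{ij}=\langle u_i,v_j\rangle$ with $\|u_i\|_2^2,\|v_j\|_2^2\le\Gamma$, in any dimension. These are the off-diagonal blocks of positive semidefinite matrices with diagonal at most $\Gamma$. Put $C_0=\mathrm{ati}_h(1+\mathrm{mon}_h)$. Below, $c_1$ is a sufficiently small constant and $C_1$ a sufficiently large one.

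**Algorithm 1.**

1. Compute $B_0$. Let $R=A-B_0$ and $T=\|R\|_h$. If $T=0$, return $B_0$.
2. Set $\ell=k+\mathrm{rank}(B_0)$, $\ \omega=c_1(\epsilon/(\Lambda\log n))^2$, $\ s=\lceil4\ell/\omega\rceil$ and $\nu=\omega s^{-C_1}$.
3. Set aside the rows of $R$ of cost below $\omega T/n$. Partition the others into $O(\log(n/\omega))$ classes, within which costs differ by a factor of at most $4$. Do the same for the columns of $R$.
4. For each row class $I$ and column class $J$:
   - Choose $\lambda>0$ so that $h(\lambda)$ is at least $4C_0\,\mathrm{mon}_h\,s^2T/(|I||J|)$ and within a constant factor of it. Let $\Gamma=s^2\lambda$.
   - Minimize $\|R_{IJ}-D\|_h$ over $D\in\mathcal K(\Gamma)$, to additive error $\omega T$.
   - Project the vectors of $D$ randomly to dimension $O(\nu^{-2}\log n)$. Let $\widehat D_{IJ}$ be their new matrix of inner products.
5. Return $B_0+\widehat D$, where $\widehat D$ is zero outside the blocks.

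All the optimization problems here are convex. Appendix A gives the running time and the proofs for this section.

### 2.1 Sampling Rows and Columns

A low rank matrix of small average cost can have some very large entries. The next lemma confines them to a few rows and columns.

**Lemma 2.2.** *Let $M\in\mathbb R^{I\times J}$ have rank at most $\ell$, with $\|M\|_h\le\mu|I||J|$. Let $s=\lceil4\ell/\omega\rceil$, and let $\lambda>0$ satisfy $h(\lambda)\ge4\,\mathrm{mon}_h\,s^2\mu$. Then one can zero out at most $\omega|I|$ rows and $\omega|J|$ columns of $M$ to obtain a matrix in $\mathcal K(s^2\lambda)$.*

### 2.2 Correctness of the Algorithm

Rows in a class have similar costs, so giving up a small fraction of them is cheap. The same is true of columns. This yields a guarantee for each block.

**Lemma 2.3.** *Let $D^*$ have rank at most $\ell$, with $\|R-D^*\|_h\le T$. With probability $0.99$, every block satisfies*
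$$\|R_{IJ}-\widehat D_{IJ}\|_h\le\|R_{IJ}-D^*_{IJ}\|_h+10\,\omega T.$$

Theorem 1.2 follows by summing over the blocks.

## 3 Hardness Below the Convexity Gap

Fix $p\in[1,2)$ with $g(x)=O(1+|x|^p)$. The proofs for this section are in Appendix B.

### 3.1 Factoring Parity

The Fourier weight of the following function is concentrated near degree $m/2$. In $L_p$, a smaller degree suffices to approximate it.

**Lemma 3.1.** *There is $a_0<1/2$ such that $\exp\big(\frac{i\pi}4\sum_{j=1}^m z_j\big)$ is within $e^{-\Omega(m)}$, in $L_p(\{\pm1\}^m)$, of a complex polynomial of degree at most $a_0m$.*

To amplify this saving, call $(a,b)\in(0,1)^2$ *achievable* if for every $\epsilon>0$ there are an even $K$, an odd function $f:\{\pm1\}^K\to\{\pm1\}$, and real multilinear polynomials $P,Q$ such that:

- $\|f-P\|_{L_p}\le\epsilon$ and $\|f-Q\|_{L_p}\le\epsilon$;
- all monomials of $P$ have degree at most $aK$, and all monomials of $Q$ have degree at least $bK$.

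**Lemma 3.2.** *(I) Some pair with $a<b$ is achievable. (II) If $(a,b)$ is achievable, so is $(1-b,1-a)$. (III) If $(a,b)$ and $(a',b')$ are achievable, so is $(aa',bb')$.*

These operations move the pair arbitrarily close to $(0,1)$, which gives the factorization.

**Lemma 3.3.** *For all $\delta,\epsilon>0$ and all sufficiently large $K$, there is $f:\{\pm1\}^K\to\{\pm1\}$ with $\mathbf Ef=\mathbf E\chi f=0$ such that each of $f$ and $\chi f$ is within $\epsilon$ in $L_p$ of a real polynomial of degree at most $\delta K$.*

### 3.2 Noise Controlled by Parities

For $z=(z^1,\dots,z^m)$ with $z^a\in\{\pm1\}^K$, let $\phi(z)=1$ if $\chi(z^a)=1$ for all $a$, and let $\phi(z)=0$ otherwise. A random low degree polynomial can produce prescribed mean-zero noise when $\phi=1$ and nearly vanish when $\phi=0$.

**Lemma 3.4.** *Fix $m\ge1$, a function $\psi:\{\pm1\}^L\to\mathbb R$ with $\mathbf E\psi=0$, and $\delta,\epsilon>0$. For all sufficiently large $K$ there are a random polynomial $F$ of degree at most $\delta K$ and a random function $Z$, jointly distributed, with the following property. For every fixed $z$, the variable $Z(z)$ has the same law as $\psi$, and*
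$$\|F(z)-\phi(z)Z(z)\|_{L_p}\le\epsilon .$$

### 3.3 The Reduction

Suppose that an algorithm $\mathcal A$ contradicts Theorem 1.4 for some $\alpha$ and $\delta$.

**Constants.** Since $\alpha<\kappa(g)$, there are $x\ne0$, $d\in\mathbb R$ and $\lambda\in[0,1]$ such that
$$\mu:=\lambda\, g(x-(1-\lambda)d)+(1-\lambda)\,g(x+\lambda d)<g(x)/\alpha .$$
By continuity we may take $x$ rational and $\lambda$ dyadic. Then $\mu=\mathbf E\,g(x-\psi)$ for a mean-zero function $\psi$ on some cube $\{\pm1\}^L$.

Choose $\mu<\mu_1<\mu_2$ and $\mu_3$ with $\alpha\mu_2<\mu_3<g(x)$. Choose a rational $\theta\in[\alpha\mu_2/\mu_3,1)$, and a rational $\tau>0$ such that $g(x-t)\ge\mu_3$ for $|t|\le\tau$. Finally choose $m\ge1$ so that $\rho=2^{-m}$ satisfies
$$\mu_3\,\rho/(1-\rho)\le g(\tau)/\mathrm{mon}_g.$$

**The test.** For $Y\in\{0,1\}^{n\times n}$ and $B\in\mathbb R^{n\times n}$, define
$$\mathrm{err}(Y,B)=\frac1{n^2}\sum_{i,j}\left(\frac{\mathbf 1[Y_{ij}=1,\ |B_{ij}|\le\tau]}{\rho}+\frac{\mathbf 1[Y_{ij}=0,\ |B_{ij}|>\tau]}{1-\rho}\right).$$
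In $xY-B$, an entry of the first kind costs at least $\mu_3$, and one of the second kind costs at least $g(\tau)/\mathrm{mon}_g$. Hence
$$\|xY-B\|_g\ge\mu_3\,\rho\, n^2\,\mathrm{err}(Y,B).\tag{2}$$
The *test* runs $\mathcal A$ on $xY$. It accepts if the output $B$ has rank at most $n^{1-\delta}$ and $\mathrm{err}(Y,B)\le\theta$. It does not need to evaluate $g$.

**Columns.** Given a sparse LPN instance, let $n=\lfloor M/m\rfloor$ and index the first $mn$ equations by $(i,a)\in[n]\times[m]$. Draw a fresh uniform $o\in\{\pm1\}^m$ and form the column
$$y_i=\mathbf 1[\,o_ab_{i,a}=1\text{ for all }a\in[m]\,],\qquad i\in[n].$$
Null labels give a *null column*, whose entries are independent Bernoulli$(\rho)$. Planted labels give a *planted column*. For a given $G$, we can efficiently sample independent columns of either kind, using a fresh secret and fresh noise for each planted column.

**Lemma 3.5** (Completeness). *There are constants $p_0>0$ and $\eta\in(0,1/2)$, both dyadic, with the following property. For every $c>0$, every sufficiently large $K$, every sufficiently large $N$ and every $G$, the test accepts $n$ independent planted columns with probability at least $p_0$.*

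**Lemma 3.6** (Soundness). *Let $\beta=(1-\theta)/2$. Draw a pool of $n^3$ independent null columns. With probability $1-o(1)$, the test always rejects every $0/1$ matrix in which at least $(1-\beta)n$ columns come from distinct positions of the pool.*

These lemmas concern $n$ secrets, whereas Assumption 1.3 concerns one. A plain hybrid argument would give advantage only $\Omega(1/n)$. The slack in Lemma 3.6 allows us to keep a constant advantage, by a search over prefixes similar to those used in hardness amplification [HR08].

**Lemma 3.7.** *With the parameters of Lemma 3.5, there is a polynomial time algorithm which, given $G$, distinguishes one planted column from one null column with advantage $\Omega(1)$.*

*Proof of Theorem 1.4.* Take $\eta$ from Lemma 3.5 and then $c$ from Assumption 1.3. Take a sufficiently large $K$ for which the assumption holds. Since $n=\mathrm{poly}(N)$, converting the labels to a column and applying Lemma 3.7 contradicts the assumption. ∎

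## A Missing Proofs in Section 2

### A.1 Proof of Lemma 2.2

Sample $s$ rows and $s$ columns uniformly and independently, with replacement. Let $W$ be the resulting $s\times s$ matrix. Call a row of $M$ *covered* if it is a combination of the sampled rows with coefficients in $[-1,1]$. Define covered columns likewise.

Among any $s+1$ rows, choose a basis of their span with maximum volume. It has at most $\ell$ members. By Cramer's rule, every other row is a combination of these with coefficients in $[-1,1]$. By symmetry, a fresh uniform row is therefore uncovered with probability at most $\ell/(s+1)\le\omega/4$. The same holds for columns.

Also $\mathbf E\|W\|_h\le s^2\mu$. Three applications of Markov's inequality give a sample with at most $\omega|I|$ uncovered rows, at most $\omega|J|$ uncovered columns, and $\|W\|_h\le4s^2\mu$. For this sample,
$$h(|W_{ab}|)\le\mathrm{mon}_h\,h(W_{ab})\le h(\lambda),$$
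so $|W_{ab}|\le\lambda$.

Let $\alpha_i,\beta_j\in[-1,1]^s$ be the coefficient vectors of covered rows and columns, and set them to zero for uncovered ones. Then $\alpha_i^\top W\beta_j$ equals $M_{ij}$ if both $i$ and $j$ are covered, and is zero otherwise. The vectors $u_i=\sqrt{s\lambda}\,\alpha_i$ and $v_j=W\beta_j/\sqrt{s\lambda}$ have squared norm at most $s^2\lambda$. ∎

### A.2 Proof of Lemma 2.3

Since $D^*=R-(R-D^*)$, we have $\|D^*\|_h\le C_0T$. Apply Lemma 2.2 to $D^*_{IJ}$ with $\mu=C_0T/(|I||J|)$.

Each row of $R$ in $I$ costs at most $4T/|I|$, and each column in $J$ costs at most $4T/|J|$. Zeroing rows and columns thus adds at most $8\omega T$ to the cost. The computed matrix $D$ therefore satisfies
$$\|R_{IJ}-D\|_h\le\|R_{IJ}-D^*_{IJ}\|_h+9\omega T.$$
Since $0$ is feasible, also $\|R_{IJ}-D\|_h\le2T$.

By the Johnson–Lindenstrauss lemma, with probability $0.99$ the projections change every inner product in every block by at most $\nu\Gamma$. For $|v|\le\Gamma$, convexity gives
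$$h(u+\nu v)\le(1-\nu)h(u)+\nu h(u+v)\le h(u)+O(\nu)\,(h(u)+h(\Gamma)).$$
By (1), $|I||J|\,h(\Gamma)\le s^{O(1)}T$. Projection thus adds at most $\nu s^{O(1)}T$ to the cost of the block. This is at most $\omega T$ when $C_1$ is large enough. ∎

### A.3 Proof of Theorem 1.2

*Cost.* Let $A^*$ attain $\mathrm{OPT}_h$. Take $D^*=A^*-B_0$ if $\mathrm{OPT}_h\le T$, and $D^*=0$ otherwise. Then $\mathrm{rank}(D^*)\le\ell$ and $\|R-D^*\|_h=\min(\mathrm{OPT}_h,T)$.

Entries outside the blocks cost at most $2\omega T$ in total. By Lemma 2.3 and the choice of $\omega$,
$$\|A-B\|_h\le\mathrm{OPT}_h+O(\omega\log^2(n/\omega))\,T\le\mathrm{OPT}_h+\frac\epsilon\Lambda T\le(1+\epsilon)\mathrm{OPT}_h .$$
Now use $\|A-B\|_g\le\kappa(g)\|A-B\|_h$ and $\mathrm{OPT}_h\le\mathrm{OPT}_g$.

*Rank.* The rank is at most $O(k\log n)+O(\nu^{-2}\log n\log^2(n/\omega))$, which is within the stated bound.

*Running time.* By (1), $h(x)$ lies between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$ for nonzero $x$ of polynomial bit length. We can thus compute costs to high relative accuracy, and find $\lambda$ among the powers of two.

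For a regression problem, first check by Gaussian elimination whether there is an exact fit. If not, restrict to linearly independent columns. The optimum is then at least $2^{-\mathrm{poly}}$. A minimizer has norm at most $2^{\mathrm{poly}}$, because $h$ grows at least linearly at infinity. The ellipsoid method [GLS88] therefore gives a factor $2$ in polynomial time, as Theorem 2.1 requires.

The same method solves Step 4, which minimizes a convex function over a bounded, full-dimensional set of positive semidefinite matrices. Polynomially many bits of precision suffice throughout. ∎

## B Missing Proofs in Section 3

We use the following fact twice.

**Fact B.1.** *Let $\Psi$ be a multilinear polynomial in $t$ variables whose coefficients have absolute sum $C_\Psi$. Let $(X_j,X'_j)$ be independent pairs with $|X_j|\le1$ and $\|X_j-X'_j\|_{L_p}\le\epsilon$. Then*
$$\|\Psi(X)-\Psi(X')\|_{L_p}\le C_\Psi((1+\epsilon)^t-1).$$

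*Proof.* Write $X'_j=X_j+(X'_j-X_j)$ and expand each monomial. The $L_p$ norm of a product of independent variables is the product of their norms. ∎

### B.1 Proof of Lemma 3.1

Let $\gamma=2/p>1$ and $S=\sum_jz_j$. For complex $|u|<1$, use principal powers to define
$$\Phi(u,z)=\prod_{j=1}^m(1+uz_j)^\gamma=\sum_{r\ge0}\Phi_r(z)u^r .$$
Each $\Phi_r$ has degree at most $r$ in $z$. Since $\gamma p=2$,
$$\mathbf E_z|\Phi(u,z)|^p=\Big(\frac{|1+u|^2+|1-u|^2}2\Big)^m=(1+|u|^2)^m .$$
Cauchy's integral formula and Minkowski's inequality give
$$\|\Phi_r\|_{L_p}\le R^{-r}(1+R^2)^{m/p}\qquad(0<R<1).$$

Put $t=\tan(\pi/(4\gamma))<1$. Then $1+itz_j=\sqrt{1+t^2}\,e^{i\pi z_j/(4\gamma)}$, so
$$e^{i\pi S/4}=(1+t^2)^{-m/p}\sum_{r\ge0}\Phi_r(z)(it)^r.$$
For $t<R<1$, the terms with $r>a_0m$ have total $L_p$ norm at most
$$\frac1{1-t/R}\left[\Big(\frac tR\Big)^{a_0}\Big(\frac{1+R^2}{1+t^2}\Big)^{1/p}\right]^m.$$
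The logarithm of the bracket vanishes at $R=t$. Its derivative there with respect to $\log R$ is
$$-a_0+\gamma\,\frac{t^2}{1+t^2}=-a_0+\gamma\sin^2\frac{\pi}{4\gamma}.$$

The function $\sin^2$ is strictly convex on $[0,\pi/4]$ and vanishes at $0$. Hence $\gamma\sin^2(\pi/(4\gamma))<1/2$. Choose $a_0$ strictly between these two numbers, and choose $R$ slightly above $t$. The bracket is then less than $1$. ∎

### B.2 Proof of Lemma 3.2

(I) Let $m$ be odd, $K=m+1$ and $S=z_1+\dots+z_m$. The function $f(z)=\sqrt2\sin(\pi S/4)$ is odd. It is Boolean because $S$ is an odd integer.

For $z_j=\pm1$ we have $z_je^{i\pi z_j/4}=ie^{-i\pi z_j/4}$. Multiplying over $j\le m$ and taking imaginary parts gives
$$\chi f=\pm\sqrt2\,z_K\cos(\pi S/4),$$
where the sign depends only on $m$.

Fix $a\in(a_0,1/2)$. For large $m$, Lemma 3.1 gives real polynomials $P$ and $P'$ of degree at most $a_0m+1\le aK$ that are within $\epsilon$ of $f$ and $\chi f$, respectively. Multiplication by $\chi$ preserves $L_p$ norms and sends monomials of degree $r$ to monomials of degree $K-r$. Taking $Q=\chi P'$ shows that $(a,1-a)$ is achievable.

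(II) Replace $(f,P,Q)$ by $(\chi f,\chi Q,\chi P)$. The function $\chi f$ is odd because $K$ is even.

(III) Fix a witness $(f,P,Q)$ for $(a,b)$ on $K$ variables, with error $\epsilon/2$. Then take a witness $(f',P',Q')$ for $(a',b')$ on $K'$ variables, with error $\epsilon'$. On $K$ disjoint blocks of $K'$ variables, consider
$$f(f'(z^1),\dots,f'(z^K)),\quad P(P'(z^1),\dots,P'(z^K)),\quad Q(Q'(z^1),\dots,Q'(z^K)).$$
The first is odd and Boolean. Since the blocks are disjoint, the second has degree at most $aa'KK'$, and every monomial of the third has degree at least $bb'KK'$.

The values $f'(z^j)$ are independent uniform signs, because $f'$ is odd. By Fact B.1, both errors are at most
$$\epsilon/2+\max(C_P,C_Q)\,((1+\epsilon')^K-1).$$
This is at most $\epsilon$ for small enough $\epsilon'$. ∎

### B.3 Proof of Lemma 3.3

Assume $\delta<1$, and start from an achievable pair with $a<b$. Applying (III), then (II), then (III) shows that
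$$\big((1-b^j)^l,\ (1-a^j)^l\big)$$
is achievable for all $j,l\ge1$.

Take $l=\lceil b^{-j}\ln(2/\delta)\rceil$. The first coordinate is at most $\delta/2$. The second is at least $1-la^j$, which exceeds $1-\delta/2$ for large $j$.

We obtain a Boolean $f_0$ on some number $K_0$ of variables such that $f_0$ and $\chi f_0$ are within $\epsilon$ of $P$ and $\chi Q$. Both polynomials have degree at most $\delta K_0/2$. Both $f_0$ and $\chi f_0$ are odd, so they have mean zero.

For any $K\ge K_0$, partition $[K]$ into $K_0$ nonempty groups of size at most $2K/K_0$. Substitute the product of each group for the corresponding variable. This preserves the parity, the means and the errors, and the degrees become at most $\delta K$. ∎

### B.4 Proof of Lemma 3.4

Apply Lemma 3.3 with parameters $\delta/(mL)$ and $\epsilon'$. Let $U$ be the average of the two approximating polynomials. Then $U$ is within $\epsilon'$ of $(f+\chi f)/2=\mathbf 1[\chi=1]\,f$.

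For $a\in[m]$ and $l\in[L]$, draw independent uniform vectors $\sigma^{a,l}$ from $\{\sigma:\chi(\sigma)=1\}$. Let $w^{a,l}$ be the coordinatewise product of $\sigma^{a,l}$ and $z^a$. For fixed $z$, these vectors are independent, and $w^{a,l}$ is uniform on the half of the cube with parity $\chi(z^a)$. Since $\mathbf Ef=\mathbf E\chi f=0$, the values $f(w^{a,l})$ are independent uniform signs.

Define
$$X_{a,l}=\mathbf 1[\chi(z^a)=1]\,f(w^{a,l}),\qquad X'_{a,l}=U(w^{a,l}).$$
Conditioning on half of the cube at most doubles an $L_p$ norm, so $\|X_{a,l}-X'_{a,l}\|_{L_p}\le2\epsilon'$.

Using the multilinear extension of $\psi$, let
$$\Psi(X)=\psi\Big(\prod_aX_{a,1},\ \dots,\ \prod_aX_{a,L}\Big),\qquad F(z)=\Psi(X'),\qquad Z(z)=\Psi\big((f(w^{a,l}))_{a,l}\big).$$
Then $F$ has degree at most $\delta K$, and $Z(z)$ has the law of $\psi$.

If $\phi(z)=1$, then $\Psi(X)=Z(z)$. Otherwise $\Psi(X)=\psi(0,\dots,0)=\mathbf E\psi=0$. Thus $\Psi(X)=\phi(z)Z(z)$. The polynomial $\Psi$ is multilinear and depends only on $m$ and $\psi$, so Fact B.1 gives the claim for small enough $\epsilon'$. ∎

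### B.5 Proof of Lemma 3.5

Let $W=|x|+\max|\psi|$ and $\zeta=\rho(\mu_1-\mu)/3$. There is a constant $C$ such that
$$g(u+v)\le g(u)+\zeta+C|v|^p\qquad\text{for all }|u|\le W,\ v\in\mathbb R.\tag{3}$$
For small $|v|$ this follows from uniform continuity, and for other $v$ from subquadratic growth.

Choose a dyadic $\eta\in(0,1/2)$ with $m\eta\max_{|u|\le W}g(u)\le\zeta$, and choose $\epsilon$ with $C\epsilon^p\le\zeta$. Neither choice depends on $c$ or $K$. Given $c$ and a sufficiently large $K$, take $(F,Z)$ from Lemma 3.4 with error $\epsilon$ and degree at most $c\delta K/2$. Draw it independently of the planted matrix $Y$.

Suppose column $j$ has secret $s^j$ and signs $o^j$. Let $z_{ij}^a$ list the values of $s^j$ on $e_{i,a}$, with the first value multiplied by $o^j_a$. Put $z_{ij}=(z^1_{ij},\dots,z^m_{ij})$ and
$$B^*_{ij}=F(z_{ij}).$$

*Rank.* Among columns with the same $o^j$, the entry $B^*_{ij}$ is a polynomial in $s^j$ of degree at most $c\delta K/2$, with coefficients depending only on $i$. Counting monomials gives, for large $N$,
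$$\mathrm{rank}(B^*)\le2^m(N+1)^{c\delta K/2}\le\lfloor n^\delta\rfloor .$$

*Cost.* The signs $o^j$ ensure that $\Pr[\phi(z_{ij})=1]=\rho$ for every $G$. Also $Y_{ij}=\phi(z_{ij})$ except with probability at most $m\eta$. Hence
$$\mathbf E\,g\big(xY_{ij}-\phi(z_{ij})Z(z_{ij})\big)\le\rho\mu+\zeta.$$
By (3) and Lemma 3.4,
$$\mathbf E\,g(xY_{ij}-B^*_{ij})\le\rho\mu+3\zeta=\rho\mu_1.$$

By Markov's inequality, $\mathrm{OPT}_g\le\rho\mu_2n^2$ with probability at least $1-\mu_1/\mu_2$. If this holds and $\mathcal A$ succeeds, then (2) gives $\mathrm{err}(Y,B)\le\alpha\mu_2/\mu_3\le\theta$. Any positive dyadic $p_0\le\frac23(1-\mu_1/\mu_2)$ therefore works. ∎

### B.6 Proof of Lemma 3.6

We use the sign pattern bound of [War68, PR93]: $t$ real polynomials of degree at most $d$ in $v\le t$ variables take at most $O(dt/v)^v$ sign vectors in $\{-,0,+\}^t$.

The quantity $\mathrm{err}(Y,B)$ depends on $B$ only through the signs of $B_{ij}^2-\tau^2$. If $B$ has rank at most $r=\lfloor n^{1-\delta}\rfloor$, these are polynomials of degree $4$ in the $2nr$ entries of a factorization. There are thus $2^{O(nr\log n)}=2^{o(n^2)}$ patterns.

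Fix a pattern, and fix an assignment of distinct pool positions to at least $(1-\beta)n$ columns. The contribution of these columns to $\mathrm{err}$ is a sum of independent terms in $[0,1/(\rho n^2)]$. Each term has mean exactly $1/n^2$, so the sum has mean at least $1-\beta=\theta+\beta$. By Hoeffding's inequality, it is at most $\theta$ with probability $e^{-\Omega(n^2)}$.

The other columns contribute nonnegatively. A union bound over the patterns and the at most $(n^3+1)^n$ assignments completes the proof. ∎

### B.7 Proof of Lemma 3.7

Fix $G$. For a list $w$ of at most $n$ columns, let $V(w)$ be the probability that the test accepts when $w$ is completed by independent planted columns. Lemma 3.5 gives $V(\emptyset)\ge p_0$. For $|w|<n$, the *gain* $d_w(y)=V(w,y)-V(w)$ has mean zero when $y$ is planted.

Let $\Delta=p_0/(10n)$ and $C=\lceil10/(\beta p_0)\rceil$. By sampling, we can estimate any gain within $\Delta$ in polynomial time, with failure probability $2^{-n}$. Say that $y$ *passes* if its estimate is at least $-2\Delta$, and that it *excels* if its estimate is at least $(C+1)\Delta$.

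The distinguisher starts with $w=\emptyset$ and repeats the following while $|w|<n$.

1. Draw $n^2$ fresh null columns. If any passes, append one such column to $w$.
2. Otherwise draw $n^2$ fresh planted columns. If any excels, append one such column to $w$.
3. If neither step appended a column, stop. Answer "planted" exactly when the input column passes.

If $|w|$ reaches $n$, it answers "null".

*The loop stops in Step 3 with probability $1-o(1)$.* Suppose all estimates are accurate and $|w|$ reaches $n$, with $q$ columns appended in Step 2. A passing column has gain at least $-3\Delta$, and an excelling one has gain at least $C\Delta$. Hence
$$1\ge V(w)\ge p_0-3n\Delta+qC\Delta>qC\Delta.$$
So $V(w)>0$ and $q\le1/(C\Delta)\le\beta n$. The other columns come from distinct positions of a pool of $n^3$ null columns, which we may regard as drawn in advance. By Lemma 3.6, this has probability $o(1)$.

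*The final list distinguishes.* Call $w$ *decisive* if:

- a null column passes with probability at most $1/n$;
- a planted column has $d_w(y)\ge(C+2)\Delta$ with probability at most $\Delta/2$.

At a list that is not decisive, Step 3 is reached with probability at most $(1-\Omega(1/n))^{n^2}=e^{-\Omega(n)}$. So the loop stops at a decisive list with probability $1-o(1)$.

For such a list, let $u$ be the probability that a planted column has $d_w(y)\ge-\Delta$. Since gains are at most $1$,
$$0=\mathbf E\,d_w(y)\le-(1-u)\Delta+u(C+2)\Delta+\Delta/2,$$
which gives $u\ge1/(2C+6)$. Every such column passes if its estimate is accurate.

Given $G$, the input column is independent of $w$. The advantage is therefore at least $1/(2C+6)-o(1)$, and $C$ is a constant. ∎

## C Computing the Convexity Gap

### C.1 Proof of Corollary 1.5

We have $\kappa(g)=1$ exactly when $g$ is convex. By Theorems 1.2 and 1.4, it remains to show that $\kappa(g)<\infty$ is equivalent to at least linear growth.

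Suppose $\kappa(g)<\infty$ and $0<|x|\le|y|$. If $x$ and $y$ have the same sign, convexity gives
$$\frac{g(y)}{|y|}\ge \frac{g^{**}(y)}{|y|}\ge \frac{g^{**}(x)}{|x|}\ge \frac{g(x)}{\kappa(g)|x|}.$$
Opposite signs cost a further factor of $\mathrm{mon}_g$.

Conversely, suppose $g$ has at least linear growth, and let $X$ have mean $x\neq0$. Then $\mathbf E\big[|X|\,\mathbf 1[|X|\ge|x|/2]\big]\ge|x|/2$. Hence $\mathbf E\,g(X)\ge\Omega(g(x/2))\ge\Omega(g(x))$, and so $g^{**}(x)\ge\Omega(g(x))$. ∎

### C.2 The Entries of Table 1

The losses in the first row are convex. Those in the last row satisfy $g(y)/|y|\to0$ as $|y|\to\infty$. Since $g^{**}(x)\le(x/y)\,g(y)$ whenever $y/x\ge1$, their envelopes vanish.

For the third row, a convex minorant has slopes in $[-\lambda,\lambda]$. The envelope is therefore $x^2$ for $|x|\le\lambda/2$, and $\lambda|x|-\lambda^2/4$ elsewhere. The ratio $g/g^{**}$ is nondecreasing on $[\lambda/2,1]$ and nonincreasing afterwards. Its maximum is its value at $1$, namely $4/(4\lambda-\lambda^2)$. The second row is the case $\lambda=1$.
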